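\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\iA}{\boldsymbol{A}}
\newcommand{\ib}{\boldsymbol{b}}
\newcommand{\ic}{\boldsymbol{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\st}{\ \text{ subj.\ to }\ }
\newcommand{\coNP}{\textsf{co-NP}}
\DeclareMathOperator{\im}{im}

\title{Certificates of Duality Gap in Interval Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interval linear program has strongly zero duality gap (DG) unless one of its scenarios is both primal and dual infeasible. Novotn\'a, Hlad\'ik and Masa\v{r}\'ik characterized this property for a real constraint matrix, and in that case gave a polynomial-time test for inequality constraints with nonnegative variables. We study how far their results extend when $k$ entries of the matrix are intervals. All coefficients vary independently and all endpoints are rational.

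We prove that a scenario with a gap, if one exists, can always be chosen rational, with length $(k+1)^{O(k)}$ times a polynomial in the input length. The exponential dependence is necessary: in certain programs of dimension $O(k)$ with bounded integer data, every such scenario needs $2^{\Omega(k)}$ bits. The same construction shows, with no complexity assumption, that a characterization of strongly zero DG for $n\times n$ programs by finitely many linear systems, with coefficients of bounded degree in the data, must contain a system with $2^{\Omega(n)}$ constraints. Finally, the polynomial-time test extends to $k=1$, whereas the problem is \coNP-complete for every fixed $k\ge2$.
\end{abstract}

\section{Introduction}

Interval linear programming studies linear programs whose coefficients are known only up to lower and upper bounds. Replacing such a program by its dual is safe when no realization of the coefficients has a duality gap. Novotn\'a, Hlad\'ik and Masa\v{r}\'ik~\cite{NHM} called this property strongly zero duality gap and described it completely for programs whose constraint matrix is exact.

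For an interval matrix they met an obstacle. The natural proof that the property fails is a realization with a gap, but it might involve arbitrary real numbers and so be useless as a certificate. They suggested looking for a characterization by a family of linear systems instead. They also asked about the complexity of the property for inequality constraints with nonnegative variables.

We show that irrational numbers are never needed, while exponentially long rational numbers sometimes are. We then show that the suggested characterization requires linear systems of exponential size. We also find the number of interval entries at which the polynomial-time result of~\cite{NHM} gives way to hardness.

\subsection{Problem formulation}

An interval matrix is a set $\iA=\{A\in\R^{m\times n}:\underline A\le A\le\overline A\}$, and interval vectors $\ib$, $\ic$ are defined in the same way. \emph{All endpoints in this paper are rational.} An \emph{interval linear program} (ILP) consists of the linear programs of one of the types in Table~\ref{tab:types}, taken over all \emph{scenarios} $(A,b,c)\in\iA\times\ib\times\ic$.

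\begin{definition}
A \emph{gap scenario} is a scenario whose primal and dual programs are both infeasible. An ILP has \emph{strongly zero DG} if it has no gap scenario.
\end{definition}

\begin{table}[t]
\centering\small
\begin{tabular}{clll}
\toprule
Type & Primal: $\min c^\top x$ & Dual: $\max b^\top y$ & Witness conditions\\
\midrule
(A) & $Ax=b,\ x\ge0$ & $A^\top y\le c$ & $Ax=0,\ x\ge0,\ A^\top y\ge0$\\
(B) & $Ax\le b$ & $A^\top y=c,\ y\le0$ & $Ax\le0,\ A^\top y=0,\ y\ge0$\\
(C) & $Ax\le b,\ x\ge0$ & $A^\top y\le c,\ y\le0$ & $Ax\le0,\ x\ge0,\ A^\top y\ge0,\ y\ge0$\\
\bottomrule
\end{tabular}
\caption{The three types of programs.}\label{tab:types}
\end{table}

An \emph{interval entry} is a position $(i,j)$ with $\underline a_{ij}<\overline a_{ij}$. We write $k$ for the number of interval entries and $N$ for the binary length of the ILP. Intervals in $\ib$ and $\ic$ do not count towards $k$, so $k=0$ is the case of a degenerated matrix in~\cite{NHM}. The \emph{length} of a rational scenario is the total number of binary digits in its numerators and denominators.

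\subsection{Notation, preliminaries and earlier work}

We write $e_i$ for a unit vector and $\one$ for the all-ones vector. The empty matrix has determinant~$1$.

A \emph{witness} for a scenario is a pair $(x,y)$ that satisfies $c^\top x<0$, $b^\top y<0$ and the last column of Table~\ref{tab:types}. In each type the terms $y_i(Ax)_i$ are nonpositive and the terms $x_j(A^\top y)_j$ are nonnegative. Both families sum to $y^\top Ax$, so
\begin{equation}\label{eq:compl}
y_i(Ax)_i=0\quad\text{and}\quad x_j(A^\top y)_j=0\qquad\text{for all }i,j.
\end{equation}

\begin{proposition}\label{prop:farkas}
A scenario is a gap scenario if and only if it has a witness. The witness can be chosen so that $y_i-(Ax)_i>0$ for every sign-constrained $y_i$, and $x_j+(A^\top y)_j>0$ for every sign-constrained $x_j$.
\end{proposition}

The first sentence is Farkas' lemma applied twice. By Tucker's theorem~\cite{Tuc}, the last column of Table~\ref{tab:types} has a solution with the strict inequalities of the second sentence. A small multiple of that solution can be added to any witness.

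\begin{proposition}\label{prop:minors}
Feasibility of a system of linear equations and non-strict inequalities of a given shape depends only on the signs of the minors of its augmented matrix. In particular, the signs of the minors of $(A\,|\,b)$ and $(A^\top|\,c)$ determine whether $(A,b,c)$ is a gap scenario.
\end{proposition}

Indeed, a feasible system has a solution obtained by solving a nonsingular square subsystem as equations and setting the other unknowns to zero. At such a point every slack is a quotient of two minors, up to a sign given by their positions. We use two further known results.

\begin{proposition}[Matroid partition~\cite{EF}]\label{prop:matroid}
Let $r_1,r_2$ be the rank functions of two matroids on a finite set $E$. If $|S|\le r_1(S)+r_2(S)$ for all $S\subseteq E$, then $E$ is the disjoint union of an independent set of the first matroid and an independent set of the second.
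\end{proposition}

\begin{proposition}[{\cite[Theorem 4.1.2]{BPR}}]\label{prop:bpr}
Let a nonempty subset of $\R^v$ be defined by finitely many strict polynomial inequalities of degree at most $d$, where $d\ge2$, with integer coefficients of at most $\tau$ bits. Then it contains a rational point whose coordinates have $\tau d^{O(v)}$ bits.
\end{proposition}

A type (C) ILP turns into type (A) by adding slack variables, and into type (B) by adding the rows $-x\le0$. Any ILP can be padded by zero rows and columns, with zeros in $\ib$ and $\ic$. These operations change neither $k$ nor the gap scenarios. It therefore suffices to prove our lower bounds for type (C).

\paragraph{Earlier work.}
We refer to~\cite{NHM} by the numbering of its arXiv version. For $k=0$, DG is strongly zero exactly when all primal programs or all dual programs are feasible (Theorem~1 there). This condition is \coNP-hard for types (A) and (B) and polynomial for type (C) (Theorems~5 and~6 there). The remarks on certificates and on linear systems are in Section~3.2 of that paper.

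The difficulty for $k>0$ is that one matrix $A$ has to serve both $x$ and $y$. The same coupling occurs in testing weak optimality~\cite{RHG}, and in symmetric interval systems, whose solution sets are bounded by quadrics~\cite{AKM,Hla}. The closest rationality result that we know is due to Rubei~\cite{Rub}: an interval matrix with rational endpoints that contains a rank-deficient matrix contains a rational one. That statement involves a single kernel vector, whereas we must control a left and a right kernel vector together.

Kreinovich~\cite{Kre} proved that the number of vertex matrices in Rohn's finite characterizations cannot be reduced. Our lower bound concerns the size of the systems and allows any number of them. Boveroux et al.~\cite{BCLL} proved \textsf{NP}-completeness of optimizing the value of a linear program over one parameter that occurs in several matrix entries. In an ILP each parameter occurs only once.

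\subsection{Our results}

For all three types, rational gap scenarios are dense among all gap scenarios. If a gap scenario exists, there is a rational one of length $(\kappa+1)^{O(\kappa)}N^{O(1)}$, where $\kappa=\min\{k,m+n\}$ (Thm.~\ref{thm:rational}). For every odd $k\ge3$ we construct an ILP with $m,n=O(k)$ and bounded integer data that needs length at least $2^{(k-1)/2}$ (Thm.~\ref{thm:length}). The two bounds differ by a factor $O(\log k)$ in the exponent, which we do not remove.

A characterization of strongly zero DG for $n\times n$ programs by finitely many linear systems, with coefficients of degree at most $d$ in the data, needs a system with $2^{\Omega(n)}/d$ constraints (Thm.~\ref{thm:linear}). This bound is unconditional.

We also determine the complexity of strongly zero DG for every fixed bound on $k$, see Table~\ref{tab:complexity}. For type (C), hardness starts at two interval entries, even if they lie in the same constraint.

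\begin{table}[t]
\centering\small
\begin{tabular}{cccc}
\toprule
Type & $k=0$ & $k\le1$ & $k\le k_0$, fixed $k_0\ge2$\\
\midrule
(A), (B) & \coNP-complete & \coNP-complete & \coNP-complete\\
(C) & polynomial~\cite{NHM} & polynomial, Thm.~\ref{thm:one} & \coNP-complete, Thm.~\ref{thm:two}\\
\bottomrule
\end{tabular}
\caption{Testing strongly zero DG. In the first row, hardness is from~\cite{NHM} and membership follows from Theorem~\ref{thm:rational}.}\label{tab:complexity}
\end{table}

\section{Rational Gap Scenarios}

The witness conditions are bilinear, and they force the equations~\eqref{eq:compl}. Rounding a gap scenario can therefore destroy the gap. Two examples show that statements very close to our rationality theorem are false. The first drops the independence of the entries.

\begin{example}
Let one parameter $t\in[1,2]$ occur twice in
\[
\min\ -x_1-x_2\st tx_1-2x_2\le-1,\quad -x_1+tx_2\le-1,\quad x\ge0.
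\]
A nonzero $x\ge0$ with $Ax\le0$ exists if and only if $t^2\le2$. A nonzero $y\ge0$ with $A^\top y\ge0$ exists if and only if $t^2\ge2$. So there is a gap only for $t=\sqrt2$.
\end{example}

The second keeps independence, but asks for an unbounded scenario in place of a gap scenario.

\begin{example}
Let $t_1,\dots,t_4\in[1,2]$ vary independently, and minimize $-x_1$ over $x\ge0$ subject to
\begin{gather*}
t_1x_1-x_2=0,\qquad x_3=t_4,\qquad x_4-x_1=1,\qquad x_5-x_2=1,\\
t_2x_4-x_2-x_3=0,\qquad t_3x_5-2x_1-x_3=0.
\end{gather*}
The first line gives $x=(s,t_1s,t_4,s+1,t_1s+1)$ with $s\ge0$. The second line becomes $(t_2-t_1)s=t_4-t_2$ and $(t_1t_3-2)s=t_4-t_3$. Hence the only unbounded scenario of this type (A) ILP is $t_1=t_2=t_3=t_4=\sqrt2$.
\end{example}

\subsection{Movable and pinned entries}

We show that selected entries of a matrix can either be moved while a pair of kernel vectors follows them, or be computed rationally from the other entries.

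\begin{definition}
Let $E$ be a set of positions of a real matrix. A position $p\in E$ is \emph{pinned} if it lies in a singular square submatrix that contains no other position of $E$ and in which the cofactor of $p$ is nonzero.
\end{definition}

\begin{lemma}\label{lem:alt}
Let $E$ be a set of positions of a real matrix $M$. Put $X=\ker M$ and $Y=\ker M^\top$, and let $W$ be a nonempty relatively open subset of $X\times Y$. Then at least one of the following holds.
\begin{itemize}
\item[(i)] There is a smooth curve $(M(s),x(s),y(s))$, defined for $s$ near $0$, such that $M(s)$ agrees with $M$ outside $E$ and
\[
M(0)=M,\quad M'(0)\ne0,\quad (x(0),y(0))\in W,\quad M(s)x(s)=0,\quad M(s)^\top y(s)=0.
\]
\item[(ii)] Every position of $E$ is pinned.
\end{itemize}
\end{lemma}

The count~\eqref{eq:count} below and its link to matroid partition come from rigidity theory; see Lov\'asz and Yemini~\cite{LY} and, for coordinatewise products of two linear spaces, Bernstein~\cite{Ber}. The proof does not rely on their theorems.

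\begin{proof}
Suppose first that some $(i,j)\in E$ has $\eta_i=0$ for all $\eta\in Y$. Then $e_i\in Y^\perp=\im M$, say $e_i=Mw$. For any $(x,y)\in W$, the curve
\[
M(s)=M+se_ie_j^\top=M(\mathrm{Id}+swe_j^\top),\qquad x(s)=(\mathrm{Id}+swe_j^\top)^{-1}x,\qquad y(s)=y
\]
satisfies (i). The case where $\xi_j=0$ for all $\xi\in X$ is symmetric. Assume from now on that neither case occurs.

For $S\subseteq E$ and $(x,y)\in X\times Y$ define the linear map
\[
\Phi_S^{x,y}\colon X\times Y\to\R^S,\qquad(\xi,\eta)\mapsto(y_i\xi_j+\eta_ix_j)_{(i,j)\in S}.
\]
Fix $(x,y)\in W$ such that $y_ix_j\ne0$ for all $(i,j)\in E$, and such that each $\Phi_S:=\Phi_S^{x,y}$ has the largest rank attained by any pair in $X\times Y$. These requirements exclude only finitely many proper algebraic subsets of $X\times Y$, so such a pair exists.

\medskip\noindent\emph{Case 1: $\Phi_E$ is onto.} We prove (ii). Let $r_X(S)$ be the rank of the functionals $\xi\mapsto\xi_j$ on $X$, taken over $(i,j)\in S$. Define $r_Y(S)$ in the same way from the functionals $\eta\mapsto\eta_i$ on $Y$. These are rank functions of two matroids on $E$ without loops.

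Let $S\ne\emptyset$. The image of $\Phi_S$ is $\R^S$. It is also a sum of two subspaces of dimensions $r_X(S)$ and $r_Y(S)$, both of which contain the nonzero vector $(y_ix_j)_{(i,j)\in S}$. Thus
\begin{equation}\label{eq:count}
|S|\le r_X(S)+r_Y(S)-1.
\end{equation}
Fix $p=(i,j)\in E$. For $S\subseteq E\setminus\{p\}$, inequality~\eqref{eq:count} applied to $S\cup\{p\}$ gives
\[
|S|\le\bigl(r_X(S\cup\{p\})-1\bigr)+\bigl(r_Y(S\cup\{p\})-1\bigr).
\]
Apply Proposition~\ref{prop:matroid} to the two matroids with $p$ contracted. It splits $E\setminus\{p\}$ into $E_X$ and $E_Y$ such that $E_X\cup\{p\}$ is independent for $r_X$ and $E_Y\cup\{p\}$ is independent for $r_Y$. Hence some $\xi\in X$ has $\xi_j=1$ and vanishes on the columns that meet $E_X$. Likewise, some $\eta\in Y$ has $\eta_i=1$ and vanishes on the rows that meet $E_Y$.

Let $H$ be the submatrix of $M$ with rows in the support of $\eta$ and columns in the support of $\xi$. The only position of $E$ in $H$ is $p$. In $H$, column $j$ is a combination of the other columns and row $i$ is a combination of the other rows. Deleting both therefore preserves the rank. Take a nonsingular submatrix of order $\operatorname{rank}H$ in what remains, and border it by row $i$ and column $j$. The result is singular and shows that $p$ is pinned.

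\medskip\noindent\emph{Case 2: $\Phi_E$ is not onto.} We prove (i). Let $S\subseteq E$ be minimal such that $\Phi_S$ is not onto. Identify $\R^S$ with the matrices that vanish outside $S$. Then
\begin{equation}\label{eq:coker}
(\im\Phi_S)^\perp=\{D\in\R^S: Dx\perp Y,\ D^\top y\perp X\}.
\end{equation}
By minimality, a nonzero member of this space is nonzero at every position of $S$. So the space is a line. Let $\Delta$ span it.

We next compute the kernel of $\Phi_S$. Let $X_0$ consist of the vectors of $X$ that vanish on the columns meeting $S$, and let $Y_0$ consist of the vectors of $Y$ that vanish on the rows meeting $S$. For arbitrary vectors $u,v$ of the lengths of $x,y$, put
\[
K(u,v)=\R\cdot(u,-v)+(X_0\times Y_0).
\]
We claim that
\begin{equation}\label{eq:ker}
\ker\Phi_S=K(x,y).
\end{equation}
The inclusion $\supseteq$ is immediate. Conversely, let $(\xi,\eta)\in\ker\Phi_S$. For every $(x',y')\in X\times Y$, the vector $\Phi_S^{x',y'}(\xi,\eta)$ lies in $\im\Phi_S$. Otherwise $\Phi_S^{x+sx',y+sy'}=\Phi_S+s\Phi_S^{x',y'}$ would have larger rank than $\Phi_S$ for small $s\ne0$. Taking the inner product with $\Delta$ gives $y'^\top\Delta\xi+\eta^\top\Delta x'=0$. Since $x'$ and $y'$ are arbitrary,
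\[
\Delta\xi\perp Y\qquad\text{and}\qquad\Delta^\top\eta\perp X.
\]
For $(i,j)\in S$ put $w_{ij}=\xi_j/x_j=-\eta_i/y_i$ and $D_{ij}=w_{ij}\Delta_{ij}$. Then $Dx=\Delta\xi$ and $D^\top y=-\Delta^\top\eta$. By~\eqref{eq:coker}, $D$ is a multiple of $\Delta$, so all $w_{ij}$ equal one number $w$. Therefore $\xi-wx\in X_0$ and $\eta+wy\in Y_0$, which proves~\eqref{eq:ker}.

Now consider the map
\[
F(D,u,v)=\bigl((M+D)^\top v,\ (M+D)u\bigr),\qquad D\in\R^S,
\]
near its zero $z_0=(0,x,y)$. The inner product of $F(D,u,v)$ with a pair $(\xi,\eta)$ equals $v^\top(M+D)\xi+\eta^\top(M+D)u$. This shows that
\begin{equation}\label{eq:orth}
F(D,u,v)\perp K(u,v)\qquad\text{for all }D,u,v.
\end{equation}
The derivative of $F$ at $z_0$ sends $(\dot D,\dot u,\dot v)$ to $(\dot D^\top y+M^\top\dot v,\ \dot Dx+M\dot u)$. A pair $(\xi,\eta)$ is orthogonal to its image exactly when $\xi\in X$, $\eta\in Y$ and $\Phi_S(\xi,\eta)=0$. By~\eqref{eq:ker}, the image is $K(x,y)^\perp$.

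Let $\pi$ be the orthogonal projection onto $K(x,y)^\perp$. By the implicit function theorem, the zeros of $\pi F$ near $z_0$ form a smooth manifold whose tangent space at $z_0$ is $\ker F'(z_0)$. On this manifold, \eqref{eq:orth} gives $F(D,u,v)\in K(x,y)\cap K(u,v)^\perp$. Since $x\notin X_0$, the space $K(u,v)$ has a basis that depends continuously on $(u,v)$ near $(x,y)$. The intersection is then trivial near $(x,y)$, so $F$ itself vanishes on the manifold near $z_0$.

Finally, \eqref{eq:coker} gives $\Delta x\in\im M$ and $\Delta^\top y\in\im M^\top$. Hence $\ker F'(z_0)$ contains a vector of the form $(\Delta,\dot u,\dot v)$. A curve in the manifold with this tangent vector yields (i).
\end{proof}

\subsection{Rationality and length}

We apply Lemma~\ref{lem:alt} to a gap scenario with as many algebraically independent entries as possible.

\begin{proposition}\label{prop:generic}
Fix rational $b$ and $c$, and let $G$ be the set of all $A\in\iA$ for which $(A,b,c)$ is a gap scenario. Every open set $U$ of matrices that meets $G$ contains a matrix $A^*\in G$ with the following property. The positions at which $A^*$ lies strictly inside its interval split into sets $B$ and $E$, where the entries in $B$ are algebraically independent over $\Q$ and every position of $E$ is pinned.
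\end{proposition}

\begin{proof}
Choose $A^*\in G\cap U$ whose entries generate a field of the largest possible transcendence degree over $\Q$. Let $B$ be a set of positions whose entries form a transcendence basis. These entries are irrational, so they lie strictly inside their intervals. Let $E$ consist of all other positions where $A^*$ lies strictly inside its interval.

No smooth curve in $G$ can pass through $A^*$ with nonzero velocity and change only entries in $E$. Along such a curve some entry would take uncountably many values before the curve leaves $U$. One of these values would be transcendental over the entries in $B$, contrary to the choice of $A^*$.

Take a witness $(x,y)$ for $(A^*,b,c)$ with the strict inequalities of Proposition~\ref{prop:farkas}. Put
\[
I=\{i:(A^*x)_i=0\},\qquad J=\{j:(A^{*\top}y)_j=0\}.
\]
By~\eqref{eq:compl}, $x$ vanishes outside $J$ and $y$ vanishes outside $I$. The sign-constrained coordinates of $x_J$ and $y_I$ are positive. The witness conditions for rows outside $I$ and for columns outside $J$ hold strictly. Consequently, whenever $(A,\tilde x,\tilde y)$ is close enough to $(A^*,x,y)$, the vectors $\tilde x,\tilde y$ vanish outside $J,I$, and
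\[
A_{IJ}\tilde x_J=0,\qquad A_{IJ}^\top\tilde y_I=0,
\]
the pair $(\tilde x,\tilde y)$ is a witness for $(A,b,c)$.

An entry of $E$ outside $I\times J$ could thus be moved on its own, with $x$ and $y$ fixed. This is excluded, so $E\subseteq I\times J$. Apply Lemma~\ref{lem:alt} to $M=A^*_{IJ}$, with $W$ a small neighbourhood of $(x_J,y_I)$ in $\ker M\times\ker M^\top$. Alternative (i) would again give an excluded curve. Hence (ii) holds.
\end{proof}

\begin{theorem}\label{thm:rational}
Consider an ILP of type (A), (B) or (C) with rational endpoints, and put $\kappa=\min\{k,m+n\}$.
\begin{itemize}
\item[(i)] Every gap scenario is a limit of rational gap scenarios. In particular, DG is strongly zero if and only if it is zero in all rational scenarios.
\item[(ii)] If there is a gap scenario, then there is a rational one of length at most $(\kappa+1)^{O(\kappa)}N^{O(1)}$.
\end{itemize}
\end{theorem}

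\begin{proof}
(i) The vectors $b$ and $c$ enter a witness only through strict inequalities. We may therefore make them rational by an arbitrarily small change within $\ib$ and $\ic$. Let $U$ be an open neighbourhood of the matrix of the scenario, and take $A^*$, $B$, $E$ from Proposition~\ref{prop:generic}. Denote the entries of $A^*$ in $B$ by $t^*\in\R^B$. The entries outside $B\cup E$ are endpoints of their intervals.

For $p\in E$, take the submatrix that pins $p$, and regard the entries in $B$ as variables $t$. Its determinant has the form $g_p(t)a_p-f_p(t)$, where $f_p$ and $g_p$ are polynomials over $\Q$ of degree at most $|B|$, and $g_p(t^*)\ne0$. Let $A(t)$ have the entries $t$ in $B$, the entries $f_p(t)/g_p(t)$ in $E$, and the entries of $A^*$ elsewhere. Then $A(t^*)=A^*$.

Put $g=\prod_{p\in E}g_p$. Let $\mathcal F$ consist of $g$ and of the products of $g$ with
\begin{itemize}
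\item all minors of $(A(t)\,|\,b)$ and $(A(t)^\top|\,c)$, and
\item all differences $a_{ij}(t)-\underline a_{ij}$ and $\overline a_{ij}-a_{ij}(t)$.
\end{itemize}
A minor is affine in each entry. So the members of $\mathcal F$ are polynomials over $\Q$ of degree at most $|B|(|E|+1)$. By algebraic independence, a member that vanishes at $t^*$ vanishes identically. Hence
\[
\Omega=\{t\in\R^B:\operatorname{sign}h(t)=\operatorname{sign}h(t^*)\text{ for all }h\in\mathcal F\}
\]
is defined by strict inequalities. For $t\in\Omega$ we have $A(t)\in\iA$, and $(A(t),b,c)$ is a gap scenario by Proposition~\ref{prop:minors}. A rational $t$ close to $t^*$ gives a rational gap scenario with matrix in $U$.

(ii) Start from a gap scenario $(A,b,c)$ with a witness $(x,y)$. Replace $b$ and $c$ by vertices of $\ib$ and $\ic$ that minimize $b^\top y$ and $c^\top x$. Replace $A$ by a vertex of the polytope
\[
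\{A'\in\iA:A'x=Ax,\ A'^\top y=A^\top y\}.
\]
The pair $(x,y)$ remains a witness. The polytope is a box cut by $m+n$ equations, so at most $\kappa$ entries of the vertex lie strictly inside their intervals. Fix all other entries, and run the construction of (i) for the resulting ILP, with $U$ the whole space. Now $|B|+|E|\le\kappa$.

Regard a minor as a polynomial in the entries of $B\cup E$. After multiplication by the product of all denominators of the input, it has integer coefficients whose absolute values sum to at most $2^{N^{O(1)}}$. The same holds for $f_p$ and $g_p$. A member of $\mathcal F$ arises from such a polynomial by replacing, in each term, the factors from $E$ by a product of $|E|$ polynomials $f_p$ or $g_p$. After clearing denominators, its coefficients therefore have $N^{O(1)}$ bits.

If $B=\emptyset$, then $A^*$ is already rational and has length $N^{O(1)}$. Otherwise $\Omega$ is defined in at most $\kappa$ variables by polynomials of degree at most $\kappa^2$. Proposition~\ref{prop:bpr} gives a rational $t\in\Omega$ of length $(\kappa+1)^{O(\kappa)}N^{O(1)}$. The entries of $A(t)$ are quotients of determinants in $t$ and the input data, so they obey a bound of the same form.
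\end{proof}

\section{Lower Bounds for Certificates and Characterizations}

Both lower bounds of this section come from one family of programs. Repeated squaring is a classical source of exponential bit length, see e.g.~\cite{GPS}, and reciprocals are used to simulate squaring in~\cite{AAM}. Here the reciprocals arise because the two halves of a witness share the same matrix.

\subsection{The construction}

We first show how to impose strict linear inequalities on a witness.

\begin{lemma}\label{lem:strict}
Let $M$, $P$, $Q$ be real matrices of compatible sizes. The type (C) program with
\[
A=\begin{pmatrix}M&Q^\top&0\\-P&0&\one\\0&-\one^\top&0\end{pmatrix},\qquad
b=\begin{pmatrix}0\\0\\-1\end{pmatrix},\qquad c=\begin{pmatrix}0\\0\\-1\end{pmatrix}
\]
has a gap if and only if there are $x,y\ge0$ with $Mx\le0$, $M^\top y\ge0$, $Px>0$ and $Qy>0$.
\end{lemma}

\begin{proof}
A witness consists of nonnegative vectors $(x,x',\alpha)$ and $(y,y',\beta)$ with $\alpha,\beta>0$ and
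\[
Mx+Q^\top x'\le0,\qquad Px\ge\alpha\one,\qquad M^\top y-P^\top y'\ge0,\qquad Qy\ge\beta\one.
\]
For the last row and the last column, \eqref{eq:compl} reads $\beta\,\one^\top x'=0$ and $\alpha\,\one^\top y'=0$. So $x'=0$ and $y'=0$, and $x,y$ are as required. Conversely, given $x$ and $y$, take $x'=0$, $y'=0$ and small positive $\alpha,\beta$.
\end{proof}

Let $r\ge1$, $\lambda\ge0$ and $0<\mu\le1$. Index the rows and columns of $M$ by $0,\dots,2r$ modulo $2r+1$, and define $M$ by
\[
(Mx)_i=t_ix_{i-1}-x_i,\qquad t_i\in[0,4].
\]
Introduce the linear forms $\sigma_0=\mu x_0$ and, for $l=1,\dots,r$,
\[
\delta_l=x_{2l}-x_{2l-1},\qquad\sigma_l=x_{2l}+x_{2l-1}-2x_0.
\]
Let $Px>0$ and $Qy>0$ stand for the two systems
\begin{align}
&x>0,\qquad 0<\delta_l<\sigma_{l-1}\quad(l=1,\dots,r),\qquad\sigma_r>\lambda x_0,\label{eq:P}\\
&y>0,\qquad y_{2l}+y_{2l-1}>2y_0\quad(l=1,\dots,r).\label{eq:Q}
\end{align}
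Lemma~\ref{lem:strict} turns these data into a type (C) ILP, which we denote by $\mathcal L_r(\lambda,\mu)$. It has $6r+4$ rows, $5r+3$ columns and $2r+1$ interval entries. Its data are affine in $(\lambda,\mu)$.

Let $\varphi(s)=\sqrt{1+s^2}-1$, and let $\varphi^r$ be its $r$-th iterate. On $s>0$ the function $\varphi$ is increasing and satisfies $0<\varphi(s)\le s^2/2$. Hence
\begin{equation}\label{eq:phi}
0<\varphi^r(\mu)\le2(\mu/2)^{2^r}.
\end{equation}

\begin{proposition}\label{prop:family}
The ILP $\mathcal L_r(\lambda,\mu)$ has a gap scenario if and only if $\lambda<\varphi^r(\mu)$. Every gap scenario satisfies
\begin{equation}\label{eq:small}
\lambda<t_1\cdots t_{2r}+t_1\cdots t_{2r-1}-2<\varphi^r(\mu).
\end{equation}
\end{proposition}

\begin{proof}
Take a gap scenario and vectors $x,y$ from Lemma~\ref{lem:strict}, scaled so that $x_0=y_0=1$. We have $0\le x^\top M^\top y=y^\top Mx\le0$ with $x,y>0$. Thus $Mx=0$ and $M^\top y=0$, that is, $x_i=t_ix_{i-1}$ and $y_{i-1}=t_iy_i$. It follows that $x_i=t_1\cdots t_i$ and $y_i=1/x_i$.

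By~\eqref{eq:P}, all $\delta_l$ and $\sigma_l$ are positive. Since $4x_{2l}x_{2l-1}=(2+\sigma_l)^2-\delta_l^2$, we get
\begin{equation}\label{eq:equiv}
\frac1{x_{2l}}+\frac1{x_{2l-1}}>2\iff\sigma_l(2+\sigma_l)<\delta_l^2\iff\sigma_l<\varphi(\delta_l).
\end{equation}
So \eqref{eq:P} and \eqref{eq:Q} give $\sigma_l<\varphi(\sigma_{l-1})$ for all $l\ge1$. Therefore $\lambda<\sigma_r<\varphi^r(\mu)$, which is~\eqref{eq:small}.

Conversely, let $\lambda<\varphi^r(\mu)$. For $0<\theta<1$ put $\sigma_0=\mu$, $\delta_l=\theta\sigma_{l-1}$ and $\sigma_l=\theta\varphi(\delta_l)$. If $\theta$ is close to $1$, then $\sigma_r>\lambda$. Set
\[
x_0=1,\qquad x_{2l}=1+\tfrac12(\sigma_l+\delta_l),\qquad x_{2l-1}=1+\tfrac12(\sigma_l-\delta_l),\qquad y_i=1/x_i.
\]
All $x_i$ lie in $(\frac12,2)$, so $t_i:=x_i/x_{i-1}$ lies in $[0,4]$. Then $Mx=0$, $M^\top y=0$ and~\eqref{eq:P} hold. Condition~\eqref{eq:Q} follows from~\eqref{eq:equiv}.
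\end{proof}

\subsection{Length of a gap scenario}

The exponential dependence on $\kappa$ in Theorem~\ref{thm:rational} cannot be avoided, even for very small coefficients.

\begin{theorem}\label{thm:length}
For every odd $k\ge3$ and each of the types (A), (B), (C), there is an ILP with $O(k)$ rows and columns, with $k$ interval entries equal to $[0,4]$ and with all other data in $\{0,\pm1,\pm2\}$, such that DG is not strongly zero and every rational gap scenario has length at least $2^{(k-1)/2}$.
\end{theorem}

\begin{proof}
Let $k=2r+1$ and take $\mathcal L_r(0,1)$. It has a gap scenario by Proposition~\ref{prop:family}. Given a rational gap scenario, let $D$ be the product of the denominators of $t_1,\dots,t_{2r}$. The middle term of~\eqref{eq:small} is a positive integer multiple of $1/D$. By~\eqref{eq:phi} it is smaller than $2^{1-2^r}$. So $\log_2D>2^r-1$, and the denominators have at least $2^r$ binary digits in total.
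\end{proof}

\subsection{Characterizations by linear systems}

The explicit characterizations in~\cite{NHM} reduce a property of an ILP to the feasibility of ordinary linear systems built from the endpoints. The next definition covers all of them.

\begin{definition}
Fix a type and the dimensions of the ILP. A \emph{linear characterization of degree $d\ge1$} of a property is a finite list of systems of linear equations and non-strict inequalities such that
\begin{itemize}
\item[(i)] their coefficients and right-hand sides are real polynomials of degree at most $d$ in the endpoints of $\iA$, $\ib$, $\ic$, and
\item[(ii)] whether an ILP has the property is determined by which of the systems are feasible.
\end{itemize}
\end{definition}

We restrict neither the number of systems nor the rule that combines their answers. Corollaries~1--3 and 8--10 of~\cite{NHM} are linear characterizations of degree $1$ whose systems have $O(m+n)$ constraints.

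\begin{theorem}\label{thm:linear}
Let $n\ge18$. For each of the types (A), (B), (C), every linear characterization of degree $d$ of strongly zero DG for $n\times n$ programs contains a system with at least $2^{\lfloor(n-7)/11\rfloor}/d$ constraints.
\end{theorem}

\begin{proof}
Put $r=\lfloor(n-7)/11\rfloor$. After conversion to the given type, $\mathcal L_r(\lambda,\mu)$ has at most $11r+7$ rows and at most $11r+7$ columns. Pad it to size $n\times n$ and substitute its data into the characterization. The minors of the augmented matrices of the systems become polynomials in $(\lambda,\mu)$. Let $\mathcal F$ be the finite set of those that are not identically zero.

For each $0<\mu<1$, some member of $\mathcal F$ vanishes at $(\varphi^r(\mu),\mu)$. Otherwise all minors would have constant signs near this point, and by Proposition~\ref{prop:minors} the characterization would give a constant answer there. But by Proposition~\ref{prop:family} both answers occur at rational points arbitrarily close to it.

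So a single $h\in\mathcal F$ vanishes at $(\varphi^r(\mu),\mu)$ along a sequence of positive $\mu$ tending to $0$. Write $h=\lambda^a\tilde h$, where $\tilde h(0,\mu)$ is a nonzero polynomial. Since $\varphi^r(\mu)>0$, the polynomial $\tilde h$ vanishes at the same points. Along the sequence, \eqref{eq:phi} gives
\[
|\tilde h(0,\mu)|=|\tilde h(0,\mu)-\tilde h(\varphi^r(\mu),\mu)|=O(\mu^{2^r}).
\]
Thus the lowest term of $\tilde h(0,\mu)$ has degree at least $2^r$, and $\deg h\ge2^r$. A minor of order $s$ has degree at most $sd$. The system that contains $h$ as a minor therefore has at least $2^r/d$ constraints.
\end{proof}

\section{Computational Complexity}

A rational gap scenario is verified by solving two linear programs. By Theorem~\ref{thm:rational}, testing strongly zero DG is therefore in \coNP\ for all three types when $k=O(\log N/\log\log N)$, and in particular when $k$ is bounded. Together with~\cite[Theorem~5]{NHM} this gives the first row of Table~\ref{tab:complexity}. It remains to treat type (C).

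\subsection{One interval entry}

\begin{theorem}\label{thm:one}
For a type (C) ILP with at most one interval entry in the matrix and arbitrary $\ib$ and $\ic$, strongly zero DG can be tested in polynomial time.
\end{theorem}

\begin{proof}
Witnesses are nonnegative, so we may take $b=\underline b$ and $c=\underline c$. Let $t$ be the value of the interval entry. Primal feasibility is preserved when $t$ decreases, and dual feasibility is preserved when $t$ increases.

We bisect the range of $t$. If the midpoint has a gap, we stop. If its primal program is feasible, we keep the upper half. Otherwise its dual program is feasible, and we keep the lower half. No value with a gap is ever discarded.

By Theorem~\ref{thm:rational}, if some value has a gap, then so does a fraction with denominator at most $D=2^{N^{O(1)}}$. After polynomially many steps the interval is shorter than $1/(2D^2)$ and contains at most one such fraction. We find it by continued fractions~\cite[Chapter~6]{Sch} and test it.
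\end{proof}

\subsection{Two interval entries}

The reduction uses a Klee--Minty cube whose vertices project onto a parabola. Cubes that show all their vertices in a planar projection are well known, see~\cite{GHOT}. Related ideas give the hardness of quadratic programming with one negative eigenvalue~\cite{PV} and of questions about simplex paths~\cite{DS}.

\begin{theorem}\label{thm:two}
For every fixed $k_0\ge2$, it is \coNP-complete to decide whether a type (C) ILP with at most $k_0$ interval entries has strongly zero DG. Hardness holds even if $\ib$ and $\ic$ are real and there are just two interval entries, both in the same row.
\end{theorem}

\begin{proof}
Membership was shown above. We reduce 3-SAT to the existence of a gap scenario. Take a formula with $\nu$ variables and at least one clause, in which each clause has three distinct variables.

For $z\in\R^\nu$ put $z_{\nu+1}=0$ and
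\[
\alpha_l=8z_l-z_{l+1},\qquad\beta_l=8-8z_l-z_{l+1}\qquad(l=1,\dots,\nu).
\]
Let $Z$ be the polyhedron on which all $\alpha_l,\beta_l\ge0$. Downward induction on $l$ shows that $Z\subseteq[0,1]^\nu$, and so $\alpha_l+\beta_l>0$ on $Z$. The vertices of $Z$ are obtained by choosing, for each $l$, one of the equations $\alpha_l=0$ and $\beta_l=0$. On $Z$, the first equation implies $z_l\le\frac18$ and the second implies $z_l\ge\frac78$. A vertex is determined by $z_1$, because it satisfies $z_{l+1}=8\min\{z_l,1-z_l\}$.

Define the linear function $q(z)=z_1-7\sum_{l=1}^{\nu}64^{-l}z_{l+1}$. We have
\[
\alpha_l\beta_l=64z_l(1-z_l)-z_{l+1}(1-z_{l+1})-7z_{l+1}.
\]
Summing with weights $64^{-l}$ gives
\begin{equation}\label{eq:parabola}
q(z)-z_1^2=\sum_{l=1}^\nu64^{-l}\alpha_l\beta_l.
\end{equation}
Hence $q(z)\ge z_1^2$ on $Z$, with equality at every vertex.

Put $h(z)=q(z)-t_1z_1+t_2$, where $t_1\in[0,2]$ and $t_2\in[0,1]$. For a clause $C$, let $\ell_C(z)$ be the sum of $z_l$ over its positive literals and of $1-z_l$ over its negative literals. A hat over an affine function means that its constant term is multiplied by a new variable $z_0$. Our ILP minimizes $-\omega$ over $z,z_0,\omega\ge0$ subject to
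\[
-\hat\alpha_l\le0,\quad-\hat\beta_l\le0\quad(\text{all }l),\qquad
\omega+\tfrac34z_0-\hat\ell_C\le0\quad(\text{all }C),\qquad\hat h\le-1.
\]
Its only intervals are the coefficients of $z_1$ and $z_0$ in the last row.

If $z_0=0$, the constraints other than the last force $z=0$ and $\omega=0$. Scaling to $z_0=1$, and using Farkas' lemma for the dual program, we obtain:
\begin{itemize}
\item[(a)] the primal program is infeasible if and only if $h(z)\ge0$ for every $z\in Z$ with all $\ell_C(z)\ge\frac34$;
\item[(b)] the dual program is infeasible if and only if $h(z)\le0$ for some $z\in Z$ with all $\ell_C(z)>\frac34$.
\end{itemize}

Suppose that the formula has a satisfying assignment. Let $z^*$ be the vertex with $\beta_l=0$ exactly for the true variables. Then all $\ell_C(z^*)\ge\frac78$. For $t_1=2z_1^*$ and $t_2=(z_1^*)^2$, identity~\eqref{eq:parabola} gives $h(z)\ge(z_1-z_1^*)^2$ on $Z$ and $h(z^*)=0$. By (a) and (b), this is a gap scenario.

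Conversely, take a gap scenario and a point $z^*$ as in (b). By (a), $h\ge0$ on a neighbourhood of $z^*$ in $Z$. Thus $h(z^*)=0$ is a local minimum of $h$ on $Z$, and hence a global one. The vertices of the optimal face satisfy $z_1^2-t_1z_1+t_2=0$, so there are at most two of them. The face is therefore a vertex or an edge. At least $\nu-1$ constraints of $Z$ are tight at $z^*$, at most one for each $l$. So all coordinates of $z^*$, with at most one exception, lie in $[0,\frac18]\cup[\frac78,1]$.

Declare variable $l$ true when $z_l^*>\frac12$. A false clause would have $\ell_C(z^*)\le\frac18+\frac18+\frac12=\frac34$, contrary to the choice of $z^*$. So the formula is satisfiable.
\end{proof}

\section{Conclusions}

In an ILP with independent coefficients and rational endpoints, a failure of strongly zero DG is always certified by a rational scenario. The certificate has polynomial length when the matrix has a bounded number of interval entries, and it can be exponentially long in general. Linear systems of subexponential size with coefficients of bounded degree cannot characterize the property, however many of them are used. For type (C), the polynomial-time result for real matrices extends to one interval entry and, unless $\mathsf{P}=\mathsf{NP}$, no further.

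We leave two questions open.
\begin{itemize}
\item[--] Can the factor $(\kappa+1)^{O(\kappa)}$ in Theorem~\ref{thm:rational} be lowered to $2^{O(\kappa)}$, to match Theorem~\ref{thm:length}?
\item[--] Does strongly zero DG of $n\times n$ programs have a linear characterization of degree $1$ whose systems have $2^{O(n)}$ constraints?
\end{itemize}

\end{document}
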